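\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eq}[1]{Eq.~(\ref{#1})}
\newtheorem{thm}{Theorem}

\title{Gradient-based dimension reduction with near-optimal loss of information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that a sequence of gradient-based eigenproblems finds a nearly most informative linear projection, without a multi-index model and without smoothness of the conditional distribution. For Gaussian inputs and a response of any type, the $r$ directions found lose at most $(r+1)/(r+1-d)$ times the mutual information lost by the best $d$ directions, up to an arbitrarily small tolerance. The same bound holds for the criterion of kernel dimension reduction, and for entropic projection pursuit on any distribution of finite relative entropy. Under a variant of the unique games conjecture, the constant is the best possible in polynomial time for every fixed ratio $d/r<1$. A dimension-free constant is also proved for a class of dependent and possibly multimodal inputs, and it is attained asymptotically by a kernel estimator that does not know the input distribution. For unrestricted inputs, no constant is possible in polynomial time unless P${}={}$NP.
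\end{abstract}

\section{Introduction}

Linear dimension reduction replaces a random vector $X\in\R^m$ by its orthogonal projection $\Pi_VX$ on a subspace $V$, which should retain what $X$ tells about a response $Y$. Most of the theory assumes that $Y$ and $X$ are conditionally independent given $\Pi_VX$ for some low-dimensional $V$, called the EDR space. For real data this is at best an approximation, and the natural target is the subspace that loses least. With the conditional mutual information as the loss, the problem is
\begin{equation}\label{eq:problem}
 L_d^*=\inf_{\dim V\le d}L(V),\qquad L(V)=I(Y;X\mid \Pi_VX).
\end{equation}

One group of methods optimizes a criterion of this kind directly. It includes feature extraction by mutual information \cite{Torkkola}, kernel dimension reduction (KDR, \cite{FBJ}), and, in the unsupervised case, projection pursuit \cite{Huber}. These problems are non-convex, and local search gives no guarantee relative to the optimum. Another group needs only eigendecomposition. It includes sliced inverse regression (SIR, \cite{Li}) and the methods based on gradients of a regression function \cite{HJPS,DJS,Yuan,Zhu}, whose guarantees concern the recovery of an exact low-dimensional model. Fukumizu and Leng \cite{FL} proposed gradient-based kernel dimension reduction (gKDR) in order to replace the optimization of KDR by an eigenproblem while keeping its generality in $X$ and $Y$. They also suggested iterating the eigenproblem, and extending it to unsupervised learning. This paper asks how far such a replacement is possible when no EDR space exists.

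The closest earlier results come from the study of active subspaces. The Poincar\'e and logarithmic Sobolev inequalities bound the squared and the Kullback--Leibler losses from above by the trailing eigenvalues of a gradient matrix \cite{ZCPM,ZCLSM}, and the leading eigenspace is nearly stationary for the squared loss if these eigenvalues are small \cite{CEHW}. These results do not compare the loss with $L_d^*$. In fact the ratio is unbounded, even if $m-1$ eigenvectors are kept (Sec.~\ref{sec:oneshot}). Diakonikolas et al.~\cite{DKKTZ} use smoothed gradients to compete with the best multi-index model for Gaussian inputs, with an additive error and a number of directions that depends on the regularity of the link. For tensors, the corresponding spectral method loses a factor equal to the order \cite{FG}. We know of no published efficient method with a bounded ratio for \eq{eq:problem}, even for Gaussian $X$.

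We propose to observe $X$ through anisotropic Gaussian noise, to integrate the gradient matrix over the noise levels, and to adjust the shape of the noise until no eigenvalue stands out. For Gaussian inputs this gives a subspace $\widehat V$ of dimension at most $r$ such that, up to a tolerance,
\begin{equation}\label{eq:headline}
 L(\widehat V)\le\frac{r+1}{r+1-d}\,L_d^*\qquad\text{for all }d\le r .
\end{equation}
Thus $d$ directions lose at most $d+1$ times the optimum, and $2d$ directions at most twice the optimum. The same proof covers the KDR criterion and projection pursuit. With a larger constant, it covers dependent inputs that need not be log-concave. Sec.~\ref{sec:limits} shows, under complexity assumptions, that the constant in \eq{eq:headline} cannot be improved and that some condition on the inputs is necessary.

Several ingredients are borrowed. Conditioning on Gaussian observations is the stochastic localization of \cite{Eldan}. The isotropic Gaussian case of our lower bound on $L_d^*$ is in essence the argument of \cite{Lehec} for the Brascamp--Lieb inequality. Adapting the shape of a smoothing kernel goes back to \cite{HJPS}. Rescaling until a matrix has a flat spectrum is the idea of Tyler \cite{Tyler} and Forster \cite{Forster}; it was used for robust subspace recovery, with a matching hardness result, in \cite{HM}. The ratio in \eq{eq:headline} also appears in column selection for matrices \cite{GS}.

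\section{Multiscale gradient-based dimension reduction}

We write $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence, $\|M\|$ for the operator norm of a matrix, and $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ for its eigenvalues.

\subsection{Loss of information and dimension reduction}
\label{sec:loss}

Let $Y$ take values in a standard Borel space. An {\em observation} $O$ is a function of $X$ and of noise independent of $(X,Y)$. Fix a reference distribution $\mu$ on $\R^m$. Let $\mu_{X|O}$ be the posterior of $X$ computed with the prior $\mu$, and let $E_\mu[\,\cdot\,|O]$ be its expectation. We treat two losses together.

The {\em information loss} is
\[
 \ell(O)=E\,D(P_{X|Y,O}\|\mu_{X|O})
 =D(P_{XY}\|\mu\otimes P_Y)-D(P_{OY}\|\mu_O\otimes P_Y),
\]
where $\mu_O$ is the law of $O$ when $X\sim\mu$, and $D(P_{XY}\|\mu\otimes P_Y)$ is assumed finite. In supervised learning we take $\mu=P_X$, so that $\ell(O)=I(Y;X|O)$. If $Y$ is constant and $\mu=N(0,I)$, minimizing $\ell(\Pi_VX)$ means maximizing the relative entropy of $\Pi_VX$ with respect to the Gaussian. For whitened $X$ this is entropic projection pursuit. If $Y$ is constant, $\mu$ is a prior and $P_X$ is a posterior, we obtain the criterion of \cite{ZCLSM}.

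For the {\em kernel loss} we always take $\mu=P_X$. Let $k_Y$ be a measurable positive definite kernel with $k_Y(y,y)\le1$ and a separable reproducing kernel Hilbert space $\mathcal H$. Put $\Psi(x)=E[k_Y(\cdot,Y)|X=x]$ and
\[
 \ell(O)=\tfrac12E\bigl\|\Psi(X)-E[\Psi(X)|O]\bigr\|_{\mathcal H}^2 .
\]
Up to an additive constant, $2\ell(\Pi_VX)$ is the population criterion of KDR.

For either loss, let $L(V)=\ell(\Pi_VX)$ and $L_d^*=\inf_{\dim V\le d}L(V)$. Both losses are monotone: $\ell(O)\le\ell(O')\le L_0^*$ if $O'$ is a randomized function of $O$.

Our only further assumption concerns $\mu$. A distribution $\nu$ satisfies LSI$(C)$ if $D(\pi\|\nu)\le\frac C2E_\pi\|\nabla\log(d\pi/d\nu)\|^2$ for all $\pi$.
\begin{itemize}
\item[(D)] $\mu$ has a density $e^{-\phi}$ with $\phi\in C^2(\R^m)$ and $\sup_x\|\nabla^2\phi(x)-\theta I\|\le\eps$, where $0\le\theta\le1$ and $0\le\eps\le1/4$. For every proper subspace $V$, including $\{0\}$, all the conditional distributions $\mu_{X|\Pi_VX}$ satisfy LSI$(C)$.
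\end{itemize}
The standard Gaussian satisfies (D) with $\theta=C=1$ and $\eps=0$. Any nondegenerate Gaussian is reduced to it by an affine map.

The smallness of $\eps$ is only a choice of units. Suppose that $\|\nabla^2\phi\|\le\beta$ and that the conditional distributions satisfy LSI$(C_0)$, and put $\kappa=\beta C_0$. Multiplying $X$ by $\sqrt{\beta/\eps}$ leaves $L$ unchanged and gives (D) with
\begin{equation}\label{eq:rescale}
 \theta=0,\qquad C=\kappa/\eps .
\end{equation}
The Cram\'er--Rao inequality shows $\kappa\ge1$. If $\alpha I\preceq\nabla^2\phi\preceq\beta I$ with $\alpha>0$, we can take $\kappa=\beta/\alpha$. Another example is $X=X_0+\sigma Z$, where $Z$ is an independent standard Gaussian and $X_0$ has an arbitrary distribution in a ball of radius $\rho$. Then $\|\nabla^2\phi\|\le\sigma^{-2}+\rho^2\sigma^{-4}$, and the conditional distributions are Gaussian convolutions of the same kind. By \cite{CCN}, $\kappa$ is bounded in terms of $\rho/\sigma$ alone.

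\subsection{Gaussian observations and gradient matrices}

For a symmetric matrix $A\succeq I$, define
\[
 T_A=(A-\theta I)^{1/2}X+Z,\qquad S(A)=\ell(T_A),\qquad Z\sim N(0,I).
\]
We call $A-\theta I$ the precision of $T_A$. By sufficiency, independent Gaussian observations are jointly equivalent to a single one whose precision is the sum. In particular $S$ is non-increasing in the matrix order. The potential of $\mu_{X|T_A}$ has Hessian $A+(\nabla^2\phi-\theta I)$, which is within $\eps$ of $A$.

For an observation $O$, define
\[
 \Delta(O)=\begin{cases}
 E[X|Y,O]-E_\mu[X|O]\in\R^m&\text{(information loss)},\\
 \Cov(X,\Psi(X)|O)\in\R^m\otimes\mathcal H&\text{(kernel loss)},
 \end{cases}
\]
and let $G(O)$ be the $m\times m$ matrix with entries $\frac12E\langle\Delta_a(O),\Delta_b(O)\rangle$. We write $G(A)=G(T_A)$. In supervised learning, $(A-\theta I)^{1/2}\Delta(T_A)$ is the gradient in $t$ of $\log p(Y|T_A=t)$ or of $E[k_Y(\cdot,Y)|T_A=t]$, respectively. Hence $G(A)$ is a smoothed form of the Fisher information matrix or of the gKDR matrix. The former is also a localized SIR matrix, in the spirit of \cite{WLM}.

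We use the following known facts.

\begin{thm}[\cite{Verdu,LS,CCSW,BGL}]\label{thm:known}
\begin{itemize}
\item[(a)] Assume (D). Let $O$ be $T_A$ or $(T_A,\Pi_UX)$ for a subspace $U$. For a matrix $\Gamma$ and an independent Brownian motion $B$, let $O_u=(O,(t\Gamma X+B_t)_{t\le u})$. Then
\[
 \ell(O)-\ell(O_u)=\int_0^u\tr\bigl[\Gamma G(O_t)\Gamma^T\bigr]dt .
\]
\item[(b)] Let $\nu$ satisfy LSI$(C)$ and let $T=\sqrt uX+Z$. For every distribution $\pi$ of $X$ and every bounded $f$,
\[
 D(\pi_T\|\nu_T)\le\tfrac{Cu}{1+Cu}D(\pi\|\nu),\qquad
 \Var_\nu E_\nu[f(X)|T]\le\tfrac{Cu}{1+Cu}\Var_\nu f .
\]
\item[(c)] If $\nu$ has density $e^{-\chi}$ with $\nabla^2\chi\succeq aI$ and $a>0$, then $\nu$ satisfies LSI$(1/a)$ and $\Var_\nu f\le a^{-1}E_\nu\|\nabla f\|^2$. For $1$-Lipschitz $f$ it also satisfies $|E_\pi f-E_\nu f|^2\le2D(\pi\|\nu)/a$.
\end{itemize}
\end{thm}

For the information loss, (a) is the formula of mismatched estimation, a consequence of Girsanov's theorem, applied conditionally on $(Y,O)$. For the kernel loss it is It\^o's isometry for the filtering equation
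\begin{equation}\label{eq:filter}
 dE[f(X)|O_t]=\Cov(f(X),\Gamma X|O_t)\,d\tilde B_t ,
\end{equation}
where $\tilde B$ is the innovation Brownian motion.

\subsection{Multiscale method for dimension reduction}

\subsubsection{Algorithm}

The method is based on the matrices
\[
 M_R(A)=\int_1^RA^{1/2}G(sA)A^{1/2}\,ds,\qquad M(A)=M_\infty(A).
\]
Its parameters are the number $r$ of directions, two tolerances $0<\delta\le1/20$ and $\tau_0>0$, and a resolution $R\ge2$. Let $V_A$ be the span of the eigenvectors of $A$ whose eigenvalues exceed $1+\delta$. For a threshold $\tau$, start from $A=RI$ and repeat the following steps.
\begin{enumerate}
\item Compute a symmetric approximation $\tilde M$ of $M_R(A)$.
\item If $\tilde M$ has a unit eigenvector $v$ with eigenvalue above $(1+3\delta)\tau$, replace $A$ by $A^{1/2}(I+\frac\delta2vv^T)A^{1/2}$.
\item Otherwise, if the compression of $\tilde M$ to $V_A$ has a unit eigenvector $v\in V_A$ with eigenvalue below $(1-3\delta)\tau$, replace $A$ by $A^{1/2}(I-\frac\delta2vv^T)A^{1/2}$.
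\item If neither applies, stop and return $V_A$.
\end{enumerate}
We run this loop for $\tau=\tau_0(1+\delta)^j$, $j=0,1,\ldots$, and let $\widehat V$ be the first returned subspace of dimension at most $r$. We refer to the procedure as {\em multiscale gradient-based dimension reduction} (mGDR).

\subsubsection{Discussions and extensions}
\label{sec:discussion}

Like the iterative variant of gKDR, mGDR starts with all the directions and discards them gradually. A direction is blurred rather than deleted, however, and Step 2 can restore it.

Given an i.i.d.\ sample $(X_i,Y_i)_{i=1}^n$ in supervised learning, we estimate $G(A)$ by its value for the empirical distribution. Let $w_i(t)\propto\exp(-\frac12\|t-(A-\theta I)^{1/2}X_i\|^2)$ with $\sum_iw_i(t)=1$. Let $\Xi(t)$ be the $n\times m$ matrix with rows $w_i(t)(X_i-\sum_jw_j(t)X_j)^T$. The estimator is
\begin{equation}\label{eq:estimator}
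 \widehat G_n(A)=\tfrac12E_t\bigl[\Xi(t)^TK_Y\Xi(t)\bigr],
\end{equation}
where $t=(A-\theta I)^{1/2}X_i+Z$ with $i$ uniform. For the kernel loss, $K_Y$ is the Gram matrix $(k_Y(Y_i,Y_j))$. For the information loss with finitely many classes, its entries are $1\{Y_i=Y_j\}/\sum_{l:Y_l=Y_i}w_l(t)$. With \eq{eq:rescale}, the method uses no knowledge of $P_X$ other than an upper bound $\beta$.

If $Y$ can be simulated at chosen inputs, Monte Carlo integration is available instead. For the kernel loss with $X\sim N(0,I)$, for example,
\begin{equation}\label{eq:mc}
 M_R(A)=\frac12\int_1^RE\bigl[k_Y(Y_s,Y_s')\,ZZ'^T\bigr]\frac{ds}s .
\end{equation}
Here $Y_s$ and $Y_s'$ are drawn independently at $\bar X+(sA)^{-1/2}Z$ and $\bar X+(sA)^{-1/2}Z'$, where $\bar X\sim N(0,I-(sA)^{-1})$ and $Z,Z'\sim N(0,I)$ are independent. The entries of the integrand have variance at most one, so the number of simulations needed is polynomial in $m$, $\log R$ and the inverse accuracy.

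\subsubsection{Theoretical analysis of mGDR}

The key fact is that $M(A)$ bounds the optimal loss from below, as well as the loss of $V_A$ from above. Put
\[
 c_\mu=1+(1+\delta-\theta)C .
\]

\begin{thm}\label{thm:bounds}
Assume (D). For either loss, $S(RI)\to0$ as $R\to\infty$, and the following hold for every $A\succeq I$.
\begin{itemize}
\item[(i)] $\tr M(A)=S(A)$ and $0\preceq M(A)-M_R(A)\preceq S(RI)\,I$.
\item[(ii)] $L(V_A)\le c_\mu S(A)$.
\item[(iii)] For every $d$,
\[
 \Bigl(\sum_{j>d}\lambda_j(M(A))\Bigr)^{1/2}\le\sqrt{L_d^*}+\eps\sqrt{S(A)} .
\]
\end{itemize}
\end{thm}

The bounds (ii) and (iii) are close when the top $d$ eigenvalues carry a small part of the trace. The algorithm brings this about, which gives the main result.

\begin{thm}\label{thm:main}
Assume (D), and let $R$ be so large that $S(RI)\le\delta\tau_0$. Suppose $\|\tilde M-M_R(A)\|\le\delta\tau_0$ at every step. Then, for either loss, mGDR stops after
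\[
 O\bigl(m\,\delta^{-3}\log R\,\log(2+L_0^*/\tau_0)\bigr)
\]
evaluations of $\tilde M$, where the implied constant is absolute. Its output satisfies $\dim\widehat V\le r$ and
\begin{equation}\label{eq:main}
 L(\widehat V)\le c_\mu\max\Bigl\{\frac{L_d^*}{(\sqrt{q_d}-\eps)^2},\ (r+1)\tau_0\Bigr\},
 \qquad q_d=1-\frac{(1+15\delta)d}{r+1},
\end{equation}
simultaneously for all $d$ with $q_d>\eps^2$.
\end{thm}

For $\mu=N(0,I)$, \eq{eq:main} reads
\[
 L(\widehat V)\le(1+\delta)\max\Bigl\{\frac{r+1}{r+1-(1+15\delta)d}\,L_d^*,\ (r+1)\tau_0\Bigr\},
\]
which is the precise form of \eq{eq:headline}. In projection pursuit only the reference is Gaussian, so this holds for every distribution of $X$ with finite relative entropy.

For non-Gaussian $\mu$ we use \eq{eq:rescale}. Apart from the term in $\tau_0$, the choice $\eps=1/4$, $\delta=1/100$ gives
\[
 L(\widehat V)\le32\,\kappa\,L_d^*\qquad\text{with }r=2d .
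\]
With $r=d$, the choice $\delta=1/(30d)$, $\eps=\sqrt{q_d}/2$ gives the factor $O(\kappa d^{3/2})$.

None of these factors depends on $m$ or on the conditional distribution of $Y$. Smoothness affects only the number of steps, and does so logarithmically. Indeed, let $\mathcal E$ be $\frac12E\|\nabla_x\log(dP_{X|Y}/d\mu)(X)\|^2$ or $\frac12E\|\nabla\Psi(X)\|^2$, according to the loss. If $\mathcal E<\infty$, Theorem~\ref{thm:known}(c) applied to $\mu_{X|T_{RI}}$ gives $S(RI)\le\mathcal E/(R-\eps)$. Thus $R=2+\mathcal E/(\delta\tau_0)$ suffices.

\begin{thm}\label{thm:sample}
Let $\mu=P_X$ satisfy (D). Consider the kernel loss with any $Y$, or the information loss with finitely many classes. Fix $\delta,\tau_0,R$ with $S(RI)\le\delta\tau_0$, and compute $\tilde M$ by replacing $G$ with $\widehat G_n$ of \eq{eq:estimator}. Then, almost surely, the conclusions of Theorem~\ref{thm:main} hold for all sufficiently large $n$.
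\end{thm}

Theorems~\ref{thm:bounds}--\ref{thm:sample} are proved in Appendices~\ref{app:bounds} and~\ref{app:main}.

\section{Examples and hardness results}
\label{sec:limits}

\subsection{A single eigenproblem}
\label{sec:oneshot}

Let $X\sim N(0,I)$ and $Y=(a,\,a^TX+Z_0)$, where the random vector $a$, the noise $Z_0\sim N(0,1)$ and $X$ are independent. Put $\tilde a=A^{-1/2}a$. For the information loss, Gaussian conditioning gives
\begin{equation}\label{eq:example}
\begin{split}
 L(V)&=\tfrac12E\log\bigl(1+\|\Pi_{V^\perp}a\|^2\bigr),\\
 M_R(A)&=\tfrac12E\Bigl[\frac{\tilde a\tilde a^T}{\|\tilde a\|^2}\log\frac{1+\|\tilde a\|^2}{1+\|\tilde a\|^2/R}\Bigr].
\end{split}
\end{equation}
Let $a=be_1$ with probability $1-p$, and otherwise let $a=b(e_1+e_j)/\sqrt2$ with $j\ge2$ uniform. Since $\|a\|$ is constant, the SIR matrix, the Fisher information matrix and all its isotropically smoothed versions $G(sI)$ are proportional to
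\[
 \alpha e_1e_1^T+\textstyle\sum_{j\ge2}(e_1+e_j)(e_1+e_j)^T,
\]
where $\alpha>0$ does not depend on $b$. The Rayleigh quotient of this matrix equals $1$ on $e_1^\perp$, and is smaller at $e_2-te_1$ for small $t>0$. Its last unit eigenvector $z$ therefore has $z_1\ne0$. The top $m-1$ eigenvectors lose at least $\frac{1-p}2\log(1+b^2z_1^2)$, while $L_1^*\le\frac p2\log(1+b^2)$. The ratio of these bounds tends to $(1-p)/p$ as $b\to\infty$, and $p$ is arbitrary.

The same happens for gKDR. With $k_Y((a,y),(a',y'))=1\{a=a'\}\cos(y-y')$, its population matrix has the above form, and the kernel loss is proportional to $\sum_aP(a)^2(1-e^{-\|\Pi_{V^\perp}a\|^2})$.

\subsection{Optimality of the constant for Gaussian inputs}

Bansal and Khot \cite{BK} derived the following statement from a variant of the unique games conjecture; see \cite[Theorem 4]{BN}.
\begin{itemize}
\item[(BK)] For every $\zeta'>0$ and integer $Q\ge1$, it is NP-hard to distinguish the following cases for an $m\times m$ bipartite graph. {\em Yes}: each side has a partition into $Q$ parts of size at least $(1-\zeta')m/Q$, with no edge from left part $i$ to right part $j$ when $j<i$. {\em No}: any two sets of $\zeta'm$ vertices on opposite sides are joined by an edge.
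\end{itemize}

\begin{thm}\label{thm:hard}
Fix a rational $\gamma\in(0,1)$ and $c<1/(1-\gamma)$. For either loss there is a family of explicit models with $\mu=P_X=N(0,I)$, each given with integers $d\le\gamma r$ and a number $\lambda>0$, such that the following hold.
\begin{itemize}
\item[(i)] Under (BK), it is NP-hard to distinguish $L_d^*\le\lambda$ from $L_r^*>c\lambda$.
\item[(ii)] For any fixed $c'>1/(1-\gamma)$, mGDR finds $\widehat V$ with $\dim\widehat V\le r$ and $L(\widehat V)\le c'\max\{L_d^*,\lambda\}$, with high probability, using polynomially many random draws, arithmetic operations and eigendecompositions.
\end{itemize}
\end{thm}

Under (BK), $r/(r-d)$ is thus the exact threshold of approximation.

\subsection{Unrestricted inputs}

A guarantee for all input distributions would be preferable to one under (D). In supervised learning, no efficient method can have one unless P${}={}$NP.

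\begin{thm}\label{thm:free}
Consider \eq{eq:problem} with binary $Y$, where each class is an explicitly given mixture of $k$ nondegenerate Gaussians. For every integer $c\ge1$, it is NP-hard to distinguish $L_d^*\le2^{-k}$ from $L_{cd}^*\ge1/(4k)$.
\end{thm}

Theorems~\ref{thm:hard} and~\ref{thm:free} are proved in Appendix~\ref{app:hard}.

\section{Concluding remarks}

We have shown that gradient-based eigenproblems can replace the non-convex search for an informative subspace, in both supervised and unsupervised learning, and that no EDR space is needed for this. The price is a constant factor. It is determined exactly for a Gaussian reference, subject to (BK), and it is dimension-free under (D).

Theorem~\ref{thm:main} counts evaluations of a gradient matrix, and does not remove the statistical difficulty of estimating it. Theorem~\ref{thm:sample} is asymptotic, and the sample size it needs may grow exponentially with $m$. Condition (D) also excludes a reference with a sharp boundary, such as the uniform distribution on a convex body. We do not know whether the information loss admits a dimension-free constant for all such references, or whether the linear dependence on $\kappa$ is necessary.

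\appendix

\section{Proof of Theorem \ref{thm:bounds}}
\label{app:bounds}

For the information loss, $T_{RI}/\sqrt R\to X$ in probability under both $P$ and $\mu$. Lower semicontinuity of $D$, used in the second expression for $\ell$, gives $S(RI)\to0$. For the kernel loss this follows from martingale convergence, since $X$ is a function of the path $(tX+B_t)_{t\ge0}$.

Fix $A$ and put $\xi=A^{1/2}X$. For $s\ge1$, let $O^s$ consist of $T_A$ and $(t\xi+B_t)_{t\le s-1}$. Its total precision is $sA-\theta I$, so it is equivalent to $T_{sA}$. With $\Delta_s=A^{1/2}\Delta(O^s)$, every subspace $W$ satisfies
\begin{equation}\label{eq:trace}
 \tr[\Pi_WM(A)]=\tfrac12\int_1^\infty E\|\Pi_W\Delta_s\|^2ds .
\end{equation}
For the kernel loss, the norm is the Hilbert space norm of $\R^m\otimes\mathcal H$.

\medskip\noindent
(i) Theorem~\ref{thm:known}(a) gives $\tr M_R(A)=S(A)-S(RA)$, and $S(RA)\le S(RI)\to0$. Hence $\tr M(A)=S(A)$. The matrix $M(A)-M_R(A)$ is positive semidefinite with trace $S(RA)\le S(RI)$.

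\medskip\noindent
(ii) Put $V=V_A$ and $u=1+\delta-\theta$. The matrix $A-\theta I$ preserves $V$ and is at most $uI$ on $V^\perp$. Thus $T_A$ can be generated from $O=(\Pi_VX,\Pi_{V^\perp}(\sqrt uX+Z))$, and $S(A)\ge\ell(O)$. Apply Theorem~\ref{thm:known}(b) to $\nu=\mu_{X|\Pi_VX}$, with $\pi=P_{X|Y,\Pi_VX}$ for the information loss and with the coordinates of $\Psi$ for the kernel loss. By the chain rule or the law of total variance, taking expectations gives
\[
 L(V)-\ell(O)\le\frac{Cu}{1+Cu}L(V).
\]
Therefore $L(V)\le(1+Cu)\ell(O)\le c_\mu S(A)$.

\medskip\noindent
(iii) Let $\dim U\le d$, and put $U'=A^{-1/2}U$ and $W=U'^\perp$. Observing $\Pi_UX$ is the same as observing $\Pi_{U'}\xi$. Let $\Delta_s^U=A^{1/2}\Delta(O^s,\Pi_UX)$. By Theorem~\ref{thm:known}(a),
\begin{equation}\label{eq:first}
 \tfrac12\int_1^\infty E\|\Delta_s^U\|^2ds\le\ell(T_A,\Pi_UX)\le L(U).
\end{equation}

Fix $s$ and the value of $O^s$. Let $\nu$ be the posterior of $\xi$ under the prior $\mu$, and let $e^{-\chi}$ be its density. Since $A\succeq I$,
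\[
 \nabla^2\chi=sI+A^{-1/2}(\nabla^2\phi-\theta I)A^{-1/2},\qquad\|\nabla^2\chi-sI\|\le\eps .
\]
Define $h(z)=E_\nu[\Pi_W\xi\mid\Pi_{U'}\xi=z]$. For unit vectors $e\in U'$ and $w\in W$, differentiation under the integral gives
\[
 \partial_e(w^Th)(z)=-\Cov_\nu\bigl(w^T\xi,\ \partial_e\chi(\xi)\mid\Pi_{U'}\xi=z\bigr).
\]
The conditional distribution here is $(s-\eps)$-strongly log-concave. Moreover $\|\Pi_W\nabla\partial_e\chi\|\le\eps$, because $\Pi_We=0$. By Theorem~\ref{thm:known}(c), the two variables have conditional variances at most $1/(s-\eps)$ and $\eps^2/(s-\eps)$. Hence $h$ is Lipschitz with constant $\eps/(s-\eps)$. We regard it below as a function of $\xi$.

For the information loss, let $\pi$ be the law of $\xi$ given $(Y,O^s)$. The tower property gives
\[
 \Pi_W\Delta_s=E[\Pi_W\Delta_s^U\mid Y,O^s]+\varrho_s,\qquad\varrho_s=E_\pi h-E_\nu h .
\]
Applying Theorem~\ref{thm:known}(c) to $w^Th$ for all unit $w$, we get
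\[
 \|\varrho_s\|^2\le2\eps^2(s-\eps)^{-3}D(\pi\|\nu).
\]
For the kernel loss, the law of total covariance gives
\[
 \Pi_W\Delta_s=E[\Pi_W\Delta_s^U\mid O^s]+\varrho_s,\qquad\varrho_s=\Cov(h,\Psi(X)\mid O^s).
\]
By Theorem~\ref{thm:known}(c), the covariance matrix of $h$ under $\nu$ has norm at most $\eps^2(s-\eps)^{-3}$. The Cauchy--Schwarz inequality for each coordinate of $\Psi$ then yields
\[
 \|\varrho_s\|^2\le\eps^2(s-\eps)^{-3}E\bigl[\|\Psi(X)-E[\Psi(X)|O^s]\|^2\bigm|O^s\bigr].
\]
In both cases $\frac12E\|\varrho_s\|^2\le\eps^2(s-\eps)^{-3}S(sA)$. Since $S(sA)\le S(A)$ and $\eps\le1/4$,
\begin{equation}\label{eq:second}
 \tfrac12\int_1^\infty E\|\varrho_s\|^2ds\le\frac{\eps^2}{2(1-\eps)^2}S(A)\le\eps^2S(A).
\end{equation}
Eqs.~(\ref{eq:trace})--(\ref{eq:second}), with Jensen's and Minkowski's inequalities, give
\[
 \tr[\Pi_WM(A)]^{1/2}\le\sqrt{L(U)}+\eps\sqrt{S(A)} .
\]
As $W$ has codimension at most $d$, the trace is at least $\sum_{j>d}\lambda_j(M(A))$. Taking the infimum over $U$ completes the proof. \qed

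\section{Proofs of Theorems \ref{thm:main} and \ref{thm:sample}}
\label{app:main}

We show that the loop is a descent method for
\[
 F(A)=\Phi(A)+\tau\log\det A,\qquad\Phi(A)=\int_1^RS(sA)\frac{ds}s .
\]

\begin{thm}\label{thm:descent}
Assume (D). Let $v$ be a unit vector, $|\eta|\le1/4$, and $A_\eta=A^{1/2}(I+\eta vv^T)A^{1/2}$. If $A\succeq I$ and $A_\eta\succeq I$, then
\[
 \Phi(A_\eta)\le\Phi(A)-\tfrac14(1-e^{-4\eta})\,v^TM_R(A)v .
\]
\end{thm}

\begin{proof}
Fix $s\ge1$, and put $w=A^{1/2}v$ and $\xi=w^TX$. Let $A_-$ be the smaller of $A$ and $A_\eta$, and let $A_+=A_-+|\eta|ww^T$ be the larger. Let $O_t$ consist of $T_{sA_-}$ and the path of the scalar process $y_t=t\xi+B_t$ up to time $t$. Then $O_{s|\eta|}$ is equivalent to $T_{sA_+}$. Put $\Delta_t=w^T\Delta(O_t)$ and $g(t)=\frac12E\|\Delta_t\|^2$. By Theorem~\ref{thm:known}(a),
\begin{equation}\label{eq:diff}
 S(sA_-)-S(sA_+)=\int_0^{s|\eta|}g(t)\,dt .
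\end{equation}
The potential of $\mu_{X|O_t}$ has Hessian at least $\frac34sA-\frac14I\succeq\frac12sA$. Hence $\sigma_t^2=\Var_\mu(\xi|O_t)\le2/s$.

We claim that $N_t=\Delta_t+\int_0^t\sigma_u^2\Delta_u\,du$ is a square-integrable martingale. Put $\bar\xi_t=E_\mu[\xi|O_t]$. It\^o's formula applied to Bayes' formula gives $d\bar\xi_t=\sigma_t^2(dy_t-\bar\xi_t\,dt)$.

For the information loss we use the filtration of $(Y,O_t)$. In it, $\hat\xi_t=E[\xi|Y,O_t]$ is a martingale, and $dy_t=\hat\xi_t\,dt+d\tilde B_t$ for a Brownian motion $\tilde B$. Since $\Delta_t=\hat\xi_t-\bar\xi_t$, we get $dN_t=d\hat\xi_t-\sigma_t^2d\tilde B_t$. We have $E\xi^2<\infty$ because $\mu$ is sub-Gaussian and $D(P_X\|\mu)<\infty$, and $E\Delta_0^2<\infty$ by Theorem~\ref{thm:known}(c). This proves the claim in this case.

For the kernel loss, $\Delta_t=E[\xi\Psi(X)|O_t]-\bar\xi_t\psi_t$ with $\psi_t=E[\Psi(X)|O_t]$. By \eq{eq:filter}, $d\bar\xi_t=\sigma_t^2d\tilde B_t$ and $d\psi_t=\Delta_td\tilde B_t$. The product rule shows that $N$ is a local martingale. It is bounded on finite intervals because $\|\Delta_t\|\le\sigma_t$, so the claim holds again.

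For $t_1\le t$, the process $\Delta_t\exp(\int_{t_1}^t\sigma_u^2du)$ equals $\Delta_{t_1}$ plus the integral of a bounded process against $N$. It is therefore a martingale, and its second moment is non-decreasing. It follows that
\[
 g(t_1)\le e^{4(t-t_1)/s}g(t)\qquad(t_1\le t).
\]
If $\eta>0$, we bound $g(t)$ in \eq{eq:diff} from below using $g(0)=w^TG(sA)w$. If $\eta<0$, we bound it from above using $g(s|\eta|)=w^TG(sA)w$. In both cases
\[
 S(sA_\eta)\le S(sA)-\tfrac s4(1-e^{-4\eta})\,w^TG(sA)w .
\]
Dividing by $s$ and integrating over $[1,R]$ gives the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
First we bound the length of one loop. The constraint $A\succeq I$ is preserved. Indeed, the new matrix in Step 3 dominates the matrix that equals $(1-\delta/2)A$ on $V_A$ and $A$ on $V_A^\perp$, and $(1-\delta/2)(1+\delta)\ge1$.

In Step 2 we have $v^TM_R(A)v\ge(1+2\delta)\tau$ and $\frac14(1-e^{-2\delta})\ge\frac\delta2(1-\delta)$. By Theorem~\ref{thm:descent}, the change of $F$ is at most
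\[
 \tfrac\delta2\tau\bigl[1-(1-\delta)(1+2\delta)\bigr]\le-\delta^2\tau/4 .
\]
In Step 3 we have $v^TM_R(A)v\le(1-2\delta)\tau$ and $\frac14(e^{2\delta}-1)\le\frac\delta2(1+\delta+\delta^2)$. The change is at most
\[
 \tfrac\delta2\tau\bigl[(1+\delta+\delta^2)(1-2\delta)-1\bigr]\le-\delta^2\tau/4 .
\]
Now $F\ge0$, and $F(RI)\le(m+1)\tau\log R$ since $S(RI)\le\tau$. The loop thus makes at most $4(m+1)\delta^{-2}\log R$ updates, and all its iterates lie in the compact set
\begin{equation}\label{eq:compact}
 \{A\succeq I:\ \det A\le R^{m+1}\}.
\end{equation}

Next consider the matrix $A$ at which the loop stops. By the stopping rule and Theorem~\ref{thm:bounds}(i), $M(A)\preceq(1+5\delta)\tau I$, and $v^TM(A)v\ge(1-4\delta)\tau$ for unit $v\in V_A$. Theorem~\ref{thm:bounds}(i) and (iii) then give
\begin{gather}
 (1-4\delta)\tau\dim V_A\le S(A)\le L_0^*,\label{eq:dim}\\
 S(A)\le(1+5\delta)\tau d+\bigl(\sqrt{L_d^*}+\eps\sqrt{S(A)}\bigr)^2.\label{eq:self}
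\end{gather}
By \eq{eq:dim}, $V_A=\{0\}$ once $\tau>2L_0^*$. Hence $O(\delta^{-1}\log(2+L_0^*/\tau_0))$ thresholds are tried, which gives the stated number of evaluations.

Finally, let $\tau$ be the last threshold and $A$ its terminal matrix. Suppose $\tau>\tau_0$. The terminal matrix $A'$ for $\tau/(1+\delta)$ has $\dim V_{A'}\ge r+1$. Put $\bar S=\max\{S(A),S(A')\}$. For $\delta\le1/20$ we have $(1+5\delta)(1+\delta)\le(1+15\delta)(1-4\delta)$, so \eq{eq:dim} for $A'$ gives
\begin{equation}\label{eq:flat}
 (1+5\delta)\tau d\le(1-q_d)\bar S .
\end{equation}
Apply \eq{eq:self} to whichever of $A$ and $A'$ attains $\bar S$; its threshold is at most $\tau$. We obtain $q_d\bar S\le(\sqrt{L_d^*}+\eps\sqrt{\bar S})^2$, and therefore
\[
 S(A)\le\bar S\le L_d^*/(\sqrt{q_d}-\eps)^2 .
\]
If $\tau=\tau_0$, then either $S(A)\le(r+1)\tau_0$, or \eq{eq:flat} holds with $\bar S=S(A)$ and the same bound follows. Theorem~\ref{thm:bounds}(ii) now gives \eq{eq:main}.
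\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
As long as the required accuracy has held, the iterates stay in the set of \eq{eq:compact}. By induction on the steps, it suffices to show that almost surely $\widehat G_n\to G$ uniformly on compact subsets of $\{A\succeq I\}$.

Let $\varphi$ be the standard Gaussian density. Let $e(Y)$ be $k_Y(\cdot,Y)$ for the kernel loss, and the indicator vector of the class for the information loss, omitting classes of probability zero. Consider
\[
 \widehat p_f(t,A)=\frac1n\sum_{i=1}^nf(X_i,Y_i)\,\varphi\bigl(t-(A-\theta I)^{1/2}X_i\bigr)
\]
for $f(x,y)=1,\ x,\ \|x\|^2,\ e(y),\ x\otimes e(y)$. By the strong law of large numbers in separable Banach spaces, almost surely each $\widehat p_f$ converges to its mean $p_f$ uniformly on compact sets, and $\frac1n\sum_i\|X_i\|^2\to E\|X\|^2$. Fix such a sample path, and let $A_n\to A$.

The matrix $\widehat G_n(A_n)$ is the integral over $t$ of a continuous function of the $\widehat p_f(t,A_n)$, whose denominators have positive limits. The matrix $G(A)$ is the integral of the same function of the $p_f(t,A)$. Hence the integrand converges pointwise. By Jensen's or the Cauchy--Schwarz inequality, its norm is at most $\widehat p_{\|x\|^2}(t,A_n)$. This bound converges pointwise, and its integral $\frac1n\sum_i\|X_i\|^2$ converges to the integral of the limit. The generalized dominated convergence theorem gives $\widehat G_n(A_n)\to G(A)$. Since $(A_n)$ was arbitrary, the convergence is uniform on compact sets.
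\end{proof}

\section{Proofs of Theorems \ref{thm:hard} and \ref{thm:free}}
\label{app:hard}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Fix a small $\zeta>0$. Let $N_1,\ldots,N_m\subset\{1,\ldots,m\}$ be the neighborhoods of the right vertices in (BK). Take $\zeta'=0.4\zeta$, and choose $Q$ and $k$ with $\gamma-3.6\zeta\le k/Q\le\gamma-3.4\zeta$. In the Yes case, the union of the first $k$ left parts has at most $(\gamma-3\zeta)m$ points and contains at least $(\gamma-4\zeta)m$ of the $N_j$. In the No case, for large $m$, any set of at least $\zeta m$ points meets all but at most $\zeta m$ of the $N_j$.

Put $r=\lfloor(1-2\zeta)m\rfloor$, $d=\lfloor\gamma r\rfloor$ and $b=m^{\lceil1/\zeta\rceil}$. For large $m$ we have $d\ge(\gamma-3\zeta)m$. If $\dim V\le r$, then $\tr\Pi_{V^\perp}\ge2\zeta m$, so at least $\zeta m$ diagonal entries of $\Pi_{V^\perp}$ are at least $\zeta$. Let $\Pi^{(j)}$ be the principal submatrix of $\Pi_{V^\perp}$ on $N_j$. In the No case, it follows that $\|\Pi^{(j)}\|\ge\zeta$ for at least $(1-\zeta)m$ indices $j$. Let $J$ be uniform on $\{1,\ldots,m\}$ and independent of $X$.

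For the information loss, use the model of Sec.~\ref{sec:oneshot}. Given $J$, let $a$ have independent $N(0,b^2)$ coordinates on $N_J$ and zeros elsewhere. In the Yes case, \eq{eq:example} for a coordinate subspace and Jensen's inequality give
\[
 L_d^*\le\tfrac12(1-\gamma+4\zeta)\log(1+b^2m).
\]
If $\|\Pi^{(J)}\|\ge\zeta$, then $\|\Pi_{V^\perp}a\|^2$ stochastically dominates $b^2\zeta\chi_1^2$. In the No case we thus have
\[
 L_r^*\ge\tfrac12(1-\zeta)\bigl(\log(b^2\zeta)+E\log\chi_1^2\bigr).
\]

For the kernel loss, let $Y=(J,(X_i)_{i\in N_J})$ and $k_Y((j,y),(j',y'))=1\{j=j'\}e^{-b\|y-y'\|^2}$. Two copies of $X$ that are conditionally independent given $\Pi_VX$ differ by an $N(0,2\Pi_{V^\perp})$ vector. Hence
\[
 L(V)=\frac1{2m^2}\sum_{j=1}^m\Bigl(1-\det(I+4b\,\Pi^{(j)})^{-1/2}\Bigr).
\]
In the Yes case $2mL_d^*\le1-\gamma+4\zeta$. In the No case $2mL_r^*\ge(1-\zeta)(1-(1+4b\zeta)^{-1/2})$.

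For either loss, let $\lambda$ be the upper bound on $L_d^*$ in the Yes case. As $m\to\infty$, the ratio of the No bound to $\lambda$ has a limit of at least $(1-\zeta)/\{(1-\gamma+4\zeta)(1+\zeta/2)\}$. This exceeds $c$ for small $\zeta$, which proves (i).

For (ii), take $\tau_0=\lambda/(r+1)$ and a small constant $\delta$. The quantities $\mathcal E$, $L_0^*$ and $1/\tau_0$ are polynomial in $m$, so $R$ can be chosen polynomial as well. By Eqs.~(\ref{eq:example}) and~(\ref{eq:mc}), $M_R(A)$ is the mean of an easily simulated matrix whose second moment is polynomially bounded, uniformly in $A\succeq I$. By Chebyshev's inequality, polynomially many fresh draws per step give the required accuracy at all steps with high probability. Theorem~\ref{thm:main} then applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Given nonempty sets $N_1,\ldots,N_k\subset\{1,\ldots,m\}$ and an integer $d$, it is NP-hard to distinguish the case in which some $d$ points meet all the sets from the case in which no $cd$ points do \cite{DS}. We may assume $k\ge5$. Let $Y\in\{0,1\}$ and $J\in\{1,\ldots,k\}$ be independent and uniform. With $\sigma=2^{-4(m+k)}$ and independent standard Gaussians $Z_i$, define
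\[
 X_i=Y+\sigma Z_i\quad(i\in N_J),\qquad X_i=m^2Z_i\quad(i\notin N_J).
\]
We have $L(V)=H(Y|\Pi_VX)-H(Y|X)$, where $H$ is the entropy.

Suppose that $\mathcal I$ meets all the sets. Guess $Y=1$ exactly when $|X_i-1|\le\sqrt\sigma$ for some $i\in\mathcal I$. The probability of error is at most $m\sqrt\sigma$. The binary entropy of $p$ is at most $2\sqrt p$, so Fano's inequality gives
\[
 H(Y|(X_i)_{i\in\mathcal I})\le2\sqrt m\,\sigma^{1/4}\le2^{-k}.
\]
This shows $L_d^*\le2^{-k}$ in the first case. With $\mathcal I=\{1,\ldots,m\}$, it also shows $H(Y|X)\le2^{-k}$ in both cases.

In the second case, let $1\le\dim V\le cd$. In a basis matrix of $V$, choose a set $\mathcal I$ of $\dim V$ rows with the largest absolute determinant. By Cramer's rule, $|v_i|\le\sum_{l\in\mathcal I}|v_l|$ for all $v\in V$ and all $i$. Some $N_j$ is disjoint from $\mathcal I$. Given $J=j$, the two class means of $v^TX$ differ by at most $m^{3/2}\|v_{\mathcal I}\|$, while the standard deviation within a class is at least $m^2\|v_{\mathcal I}\|$. The two Gaussian laws of $\Pi_VX$ are therefore at Mahalanobis distance at most one. Comparing each with the Gaussian centered at their midpoint gives $I(Y;\Pi_VX|J=j)\le1/8$. Consequently
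\[
 H(Y|\Pi_VX)\ge H(Y|\Pi_VX,J)\ge\frac{\log2-1/8}k\ge\frac1{2k},
\]
and $L(V)\ge1/(2k)-2^{-k}\ge1/(4k)$. The case $V=\{0\}$ follows by monotonicity.
\end{proof}

\end{document}
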